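# Recovering Classical Stability Margins in Decentralized LQR at a Polylogarithmic Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal decentralized state feedback has the classical LQR stability margins when information flows along an acyclic graph and the inputs are decoupled. We ask how much performance must be given up to have these margins on networks with cycles and delays. We consider linear time-invariant controllers, possibly infinite-dimensional. Communication delays obey the triangle inequality and do not exceed the coupling delays of the plant. The input matrix, input weight, and noise covariance are block-diagonal with full column rank. We show that, with $N$ scalar inputs, every stabilizing controller can be replaced by one that uses the same information, tolerates a gain in $(\frac12,\infty)$ or a phase shift of less than $60^\circ$ at all nodes simultaneously, and costs at most $C\log^6(2N)$ times as much. The constant $C$ is absolute. A factor of order $\log N$ is sometimes necessary. In contrast, certifying a fixed fraction of the classical margin by a Kalman inequality with a constant block-diagonal weight costs a factor of order $N$ in the worst case.

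## 1 Introduction

Power grids, vehicle formations, and other large systems are regulated by many decision-makers who learn about one another with some delay. When messages travel at least as fast as physical effects, optimal linear control of such a system is a convex problem [16, 17], and several state-feedback versions have explicit solutions [11, 19, 20]. The resulting controllers assume that every actuator delivers exactly what it is asked for.

A centralized linear quadratic regulator (LQR) is forgiving in this respect. The Kalman inequality gives it gain margin $(\frac12,\infty)$ and phase margin $60^\circ$ in all channels at once, provided the input weight is diagonal [8, 18]. For output feedback there is no such guarantee [3], and margins must be recovered at some loss of performance [4]. Kashyap and Lessard [9] proved that decentralized LQR over a directed acyclic graph keeps the classical margins when the input matrix $B$ and input weight $R$ are block-diagonal. Their proof depends on acyclicity, which makes the closed loop triangular.

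For general networks one can add robustness constraints to the synthesis problem [12, 14], and Li and Doyle [12] observed numerically that cost rises with the margin. We know of no plant-independent bound on this rise. It is therefore unclear whether a large network can be both nearly optimal and as robust as classical LQR.

We show that it can, up to a polylogarithmic factor. Consider state feedback with $N$ scalar inputs under the delay conditions above, with decoupled inputs and independent noise at the nodes. The classical margins against scalar linear time-invariant (LTI) perturbations at all nodes can always be obtained for a factor $O(\log^6 N)$ in cost. The bound does not depend on the graph, the delays, the state dimension, or the plant and cost matrices. The idea is to manufacture the triangular structure of [9]: we impose a random hierarchy on the actuators and let it vary with frequency.

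We also prove that a factor of order $\log N$ can be unavoidable. Restoring the Kalman inequality itself, even up to a constant, can cost a factor of order $N$.

Sections 2 and 3 define the margins and the control problem. Section 4 proves the upper bound, Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Stability margins for state feedback

We write $\mathcal H_2$ and $\mathcal H_\infty$ for the Hardy spaces of the right half-plane. Statements about frequencies hold for almost every $\omega$. We abbreviate $\int f:=\frac1{2\pi}\int_{\mathbb R}f\,d\omega$ and $\|f\|_2^2:=\int|f|^2$, where $|\cdot|$ is the Euclidean or Frobenius norm. Transfer functions have real impulse responses, except that perturbations may be complex.

We use the Poisson formula, the existence of outer functions with prescribed modulus, and Smirnov's maximum principle [5, Ch. II]. The last says that if the quotient of an $\mathcal H_2$ function by an outer function is bounded on the imaginary axis, then it lies in $\mathcal H_\infty$.

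Consider the plant $sx=A(s)x+Bu+w$, with $A\in\mathcal H_\infty$ and $N$ scalar inputs. Let $u=Kx$, where $K$ is *proper*, meaning analytic and bounded on some right half-plane. The closed-loop map and the input sensitivity are

$$
\Phi=\begin{bmatrix}\Phi_x\\ \Phi_u\end{bmatrix}:=\begin{bmatrix}I\\ K\end{bmatrix}(sI-A-BK)^{-1},\qquad S:=I+\Phi_uB .
$$

We call $K$ *stabilizing* if $(s+1)\Phi\in\mathcal H_\infty$. This is the usual requirement that the maps from process and measurement noise to $(x,u)$ lie in $\mathcal H_\infty$.

**Definition 1.** Partition $u$ into blocks $u_a$, one per node, and let $0<r\le1$. A stabilizing $K$ has *margin* $r$ if $(I-\delta)^{-1}K$ is stabilizing for every $\delta=\operatorname{diag}\{\delta_aI\}$ with scalar $\delta_a\in\mathcal H_\infty$ and $\|\delta_a\|_\infty<r$.

The input of node $a$ is thus multiplied by $\Delta_a=(1-\delta_a)^{-1}$. Margin $1$ is the classical margin. It allows every scalar $\Delta_a\in\mathcal H_\infty$ with $\inf\operatorname{Re}\Delta_a>\frac12$.

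The standard certificate for margin $r$ is the inequality

$$
S(j\omega)^*DS(j\omega)\preceq r^{-2}D \tag{1}
$$

with a constant block-diagonal $D\succ0$. The Kalman inequality is the case $r=1$, $D=R$. We will use generalized diagonal dominance [13, 15] instead.

**Lemma 2.** *Let $K$ be stabilizing.*

*(a) If $\|\delta\|_\infty<1$, then $(I-\delta)^{-1}K$ is stabilizing if and only if $(I-S\delta)^{-1}\in\mathcal H_\infty$.*

*(b) $K$ has margin $1$ if there are even measurable functions $\pi_1,\dots,\pi_N>0$, bounded above and away from zero, such that*

$$
\sum_{k=1}^N\pi_k(\omega)\,|S_{ki}(j\omega)|\le\pi_i(\omega)\qquad\text{for }i=1,\dots,N. \tag{2}
$$

**Proof.** The perturbed control law is $u=Kx+\delta u$. Its closed-loop maps are $\Phi_u^\delta=(I-S\delta)^{-1}\Phi_u$ and $\Phi_x^\delta=\Phi_x(I+B\delta\Phi_u^\delta)$. Conversely, $(I-S\delta)^{-1}=I+(I+\Phi_u^\delta B)(I-\delta)^{-1}\delta$. This proves (a).

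For (b), let $\Pi$ be diagonal with outer entries of modulus $\pi_i$, so that $\Pi^{\pm1}\in\mathcal H_\infty$. By (2), the largest absolute column sum of $\Pi S\delta\Pi^{-1}$ is at most $\|\delta\|_\infty<1$ on the axis, and hence in the half-plane. The Neumann series gives $(I-S\delta)^{-1}\in\mathcal H_\infty$. ∎

## 3 Decentralized LQR with delays

Node $a$ observes the state of node $b$ after a delay $d_{ab}\in[0,\infty]$. The dynamics are

$$
\dot x_a(t)=\sum_bA_{ab}\,x_b(t-\tau_{ab})+B_au_a(t)+w_a(t),
$$

so $A(s)=[A_{ab}e^{-s\tau_{ab}}]$. A node may have no input. The disturbance $w$ is white with covariance $W$, and the cost is the steady-state mean of $x^\top Qx+u^\top Ru$:

$$
J(K):=\|Q^{1/2}\Phi_xW^{1/2}\|_2^2+\|R^{1/2}\Phi_uW^{1/2}\|_2^2 .
$$

We make two assumptions throughout.

- **(A1)** $d_{aa}=0$ and $d_{ac}\le d_{ab}+d_{bc}$. If $A_{ab}\ne0$, then $d_{ab}\le\tau_{ab}<\infty$.
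- **(A2)** $B$, $R\succ0$, and $W\succ0$ are block-diagonal, and $B$ has full column rank.

The weight $Q\succeq0$ may couple all the nodes. Assumption (A1) is the usual delay condition for convexity [16]. The acyclic graphs of [9] are special cases with $d_{ab}\in\{0,\infty\}$.

**Definition 3.** A transfer matrix $G$ is *structured* if $e^{sd_{ab}}G_{ab}$ is proper when $d_{ab}<\infty$, and $G_{ab}=0$ otherwise. A controller is *admissible* if it is structured and stabilizing.

For $G$ in $\mathcal H_2$ or $\mathcal H_\infty$, being structured means that the impulse response of $G_{ab}$ vanishes before time $d_{ab}$. We use the following form of the system level parameterization [21].

**Proposition 4.** *The closed-loop maps of admissible controllers are exactly the structured $\Phi$ with $(s+1)\Phi\in\mathcal H_\infty$ and $(sI-A)\Phi_x-B\Phi_u=I$.*

**Proof.** By (A1), structured matrices are closed under sums and products, and they include $A$ and $B$. If $G$ is structured, then so is $(I-G/(s+1))^{-1}$, by a Neumann series for large $\operatorname{Re}s$. Taking $G=I+A+BK$ shows that admissible controllers have structured $\Phi$. Conversely, $(s+1)\Phi_x=I+(I+A)\Phi_x+B\Phi_u$ has a structured inverse. So $K=\Phi_u\Phi_x^{-1}$ is structured, and its closed-loop map is $\Phi$. ∎

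After a change of input basis within each node, we may assume

$$
R=I,\qquad \Sigma:=(B^\top W^{-1}B)^{-1}=\operatorname{diag}\{\sigma_1^2,\dots,\sigma_N^2\}.
$$

This does not affect Definition 1. We call the scalar inputs *channels* and index them by $i,k,l$. Each channel inherits the delays of its node.

Let $\mathcal C_i$ be the set of $y=(x,u)\in\mathcal H_2$ such that

$$
(sI-A)x=B(e_i+u)
$$

and the components at each node $a$ vanish before time $d_{ai}$. These are the possible *responses* to an impulse in channel $i$. The set $\mathcal C_i$ is closed and affine, and it contains $\Phi Be_i$ for every admissible controller. Write

$$
\hat y:=(x,e_i+u),\qquad \|y\|^2:=\int\bigl(x^*Qx+|u|^2\bigr).
$$

The triangle inequality gives a rule for combining responses. Let $y\in\mathcal C_i$ and $y'\in\mathcal C_k$, and let the scalar $q\in\mathcal H_2$ vanish before time $d_{ki}$. If $q$ or $y'$ is bounded, then

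$$
y+q\,\hat y'\in\mathcal C_i . \tag{3}
$$

The responses of the $N$ channels can be redesigned separately.

**Proposition 5.** *Let $K$ be admissible. Then $J_0:=J(K)-\sum_i\sigma_i^2\|\Phi Be_i\|^2\ge0$. Given any $y_i\in\mathcal C_i$ with $(s+1)y_i\in\mathcal H_\infty$, there is an admissible $K'$ with*

$$
J(K')=J_0+\sum_i\sigma_i^2\|y_i\|^2
$$

*whose sensitivity has the input part of $\hat y_i$ as its $i$th column.*

**Proof.** Let $Y=[\,y_1\ \cdots\ y_N\,]$ and $\Lambda=\Sigma B^\top W^{-1}$. The matrix $\Lambda$ is block-diagonal and $\Lambda B=I$. So $\Phi'=\Phi+(Y-\Phi B)\Lambda$ satisfies the conditions of Proposition 4, and $\Phi'B=Y$. The matrix $W'=W-B\Sigma B^\top$ is positive semidefinite and $\Lambda W'=0$. Hence $\Phi$ and $\Phi'$ incur the same cost under noise of covariance $W'$, and this cost is $J_0$. ∎

## 4 Main results

**Theorem 6.** *Consider the problem of Section 3, with assumptions (A1) and (A2) and $N$ scalar inputs. For every admissible $K$ there is an admissible $K'$ with margin $1$ and*

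$$
J(K')\le C\,(\log_2 2N)^6\,J(K),
$$

*where $C$ is an absolute constant.*

**Remark 7.** The controller $K'$ is in general infinite-dimensional. At a node with several inputs, the perturbation is a scalar multiple of the identity, whereas [9] allows a full block. Coupled weights can be handled at a further price. If $R_0\preceq R\preceq\kappa_RR_0$ and $W_0\preceq W\preceq\kappa_WW_0$ with block-diagonal $R_0,W_0\succ0$, then applying the theorem to $R_0,W_0$ gives the same conclusion with $C\kappa_R\kappa_W$ in place of $C$.

The proof retires the channels one at a time in random order. Once a channel is retired, the responses of the other channels are penalized heavily for using it. This would make $S$ nearly triangular, except that an actuator may be indispensable at some frequencies. At those frequencies we waive the penalty and suppress the channel's own column of $S$ instead.

We need three lemmas. The first is a weighted version, with delays, of the separate Kalman inequalities in [9]. For bounded, even, measurable weights $v_1,\dots,v_N\ge1$, define

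$$
|y|_v^2:=x^*Qx+\sum_kv_k(\omega)|u_k|^2,\qquad \|y\|_v^2:=\int|y|_v^2 .
$$

**Lemma 8.** *Suppose $Q\succ0$, $v_i\equiv1$, and $\mathcal C_i\neq\emptyset$. The unique minimizer $y=(x,u)$ of $\|y\|_v$ over $\mathcal C_i$ satisfies $|\hat y|_v=1$ at almost every frequency. In particular, $y\in\mathcal H_\infty$, and $z:=1+u_i$ satisfies*

$$
|z|\le1,\qquad \int2\operatorname{Re}(1-z)=\|y\|_v^2 .
$$

**Proof.** The norm $\|\cdot\|_v$ is equivalent to the $\mathcal H_2$ norm, so a unique minimizer exists. Let $q=1/(s+\xi)$ with $\xi>0$. By (3), $y$ is orthogonal to $q\hat y$, which says $\int q\,(|y|_v^2+\bar u_i)=0$. Also $\int qu_i=0$, because $q,u_i\in\mathcal H_2$. Adding these gives

$$
\int\frac{|\hat y|_v^2-1}{\xi+j\omega}=0\qquad\text{for all }\xi>0 .
$$

The numerator is real and lies in $L^1+L^2$. The identity extends analytically to $\operatorname{Re}\xi>0$, and its real part says that the Poisson integral of the numerator vanishes. So $|\hat y|_v=1$. Equivalently, $|y|_v^2=-2\operatorname{Re}u_i$, and the remaining claims follow. ∎

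To cancel the use of a channel we would like to divide by its function $z$, which may have unstable zeros. The next lemma inverts $z$ approximately outside a set of frequencies $\Omega$, and supplies a filter that is small on $\Omega$. Analytic cut-off functions of this general kind are familiar in Hardy space theory [10]. Here it is essential that the approximate inverse have norm close to $1$.

**Lemma 9.** *Let $\|z\|_\infty\le1$ and $\beta:=\int2\operatorname{Re}(1-z)<\infty$. Let $0<\eta\le\frac18$ and let $n\ge1$ be an integer. There are $G,F\in\mathcal H_\infty$ and a symmetric measurable set $\Omega\subseteq\mathbb R$ such that*

$$
|G|^2+\eta2^n\mathbf 1_{\Omega^c}\,|1-zG|^2\le1+8\eta, \tag{4}
$$

$$
|F|\le1,\qquad |F|^2\le2^{-n}\text{ on }\Omega,\qquad \|1-F\|_2^2\le n^2\beta/\eta . \tag{5}
$$

**Proof.** Put $p=1-z$, $\gamma=\eta/n$, and $g=p/(p+\gamma)$. Since $\operatorname{Re}p\ge0$, we have $|g|^2+|1-g|^2\le1$. Let $c=(1+\gamma)^{-n}$, so that $1<1/c\le e^\eta$. Define

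$$
\Omega=\{\omega:|g(j\omega)|^2>\tfrac12\},\qquad F=(1-g)^n,\qquad \varphi=\frac{c-g^n}{c\,(1-cg^n)} .
$$

Regard $\varphi$ as a rational function of the variable $z$. It is bounded by $1/c$ on the closed unit disk and vanishes at $z=0$. By the Schwarz lemma, $G=\varphi/z$ is also analytic and bounded by $1/c$. Moreover,

$$
|1-zG|=\frac{(1-c^2)|g|^n}{c\,|1-cg^n|}\le(1+e^\eta)|g|^n .
$$

The left side of (4) is therefore at most $e^{2\eta}+\eta(1+e^\eta)^2\le1+8\eta$.

The first two claims in (5) follow from $|1-g|^2\le1-|g|^2$. For the third, let $f\in\mathcal H_\infty$ have $\operatorname{Re}f\ge0$. The Poisson formula and monotone convergence give $\xi f(\xi)\to\int2\operatorname{Re}f$ as $\xi\to+\infty$. Apply this to $f=p$ and to $f=1-F$. Since $1-F(\xi)\le ng(\xi)\le np(\xi)/\gamma$, we obtain

$$
\|1-F\|_2^2\le\int2\operatorname{Re}(1-F)\le n\beta/\gamma=n^2\beta/\eta .\qquad ∎
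$$

The last lemma converts a mean-square bound into a bound at every frequency. It modifies the response to one local disturbance and leaves the others alone, as in retrofit control [7]. Call $(x,u)\in\mathcal C_i$ *regular* if $(s+1)x$ and $(s+1)^2u$ lie in $\mathcal H_\infty$.

**Lemma 10.** *Suppose an admissible controller exists.*

*(a) Regular responses are dense in $\mathcal C_i$.*

*(b) Let $y\in\mathcal C_i$ be regular and let $\varepsilon>0$. Let $\psi\ge0$ be even and measurable, with $(1+\omega^2)\psi$ bounded. There are $y'\in\mathcal C_i$ and a scalar $f\in\mathcal H_\infty$ such that $(s+1)y'\in\mathcal H_\infty$ and*

$$
\hat y'=f\hat y,\qquad |f|\le\frac1{1+\psi},\qquad \|y'\|\le\|y\|+\sqrt2\,\|\psi\|_2+\varepsilon .
$$

**Proof.** (a) Let $\Phi$ come from an admissible controller, and let $\chi=\det(sI-A(s))/(s+1)^{\dim x}$. Both $(s+1)(1-\chi)$ and $(s+1)\chi\,(sI-A)^{-1}$ lie in $\mathcal H_\infty$, and the latter is structured. Hence

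$$
y^0=(1-\chi)\Phi Be_i+\bigl(\chi\,(sI-A)^{-1}Be_i,\ 0\bigr)
$$

is a regular response. Given $y\in\mathcal C_i$ and $\kappa\ge1$, let $\theta_\kappa$ be the outer function with $\theta_\kappa(1)>0$ and

$$
|\theta_\kappa|=\min\Bigl\{1,\ \frac{\kappa}{(1+\omega^2)\,|y-y^0|}\Bigr\}.
$$

Then $y^0+\theta_\kappa(y-y^0)$ belongs to $\mathcal C_i$, and it is regular by Smirnov's principle. As $\kappa\to\infty$, dominated convergence gives $\theta_\kappa(1)\to1$. The Poisson average of $|1-\theta_\kappa|^2$ at $s=1$ is at most $2-2\theta_\kappa(1)$, so $\theta_\kappa\to1$ almost everywhere along a subsequence. Along it, these regular responses converge to $y$ in $\mathcal H_2$.

(b) Suppose $\psi\le c/(1+\omega^2)$. For $\omega_0>0$, set

$$
p(s)=\frac1\pi\int_{-\omega_0}^{\omega_0}\frac{\psi(\omega)}{s-j\omega}\,d\omega+\frac{2c}{\omega_0(s+\omega_0)} .
$$

Both terms have nonnegative real part. On the axis, the first has real part $\psi\mathbf 1_{[-\omega_0,\omega_0]}$, so its norm is at most $\sqrt2\|\psi\|_2$. The second has real part at least $\psi$ for $|\omega|>\omega_0$, and its norm is below $\varepsilon$ when $\omega_0$ is large.

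Take $f=1/(1+p)$ and $y'=fy+(f-1)(0,e_i)$. Then $|f|\le1/(1+\psi)$ and $|1-f|\le\min\{1,|p|\}$, which gives the norm bound. Since $p=O(1/|s|)$ at infinity, $(s+1)y'$ is bounded. Finally, $y'\in\mathcal C_i$ by (3). ∎

**Proof of Theorem 6.** If $J(K)=0$, then $S=I$ and we take $K'=K$. Otherwise we may assume $Q\succ0$, because replacing $Q$ by $Q+\varepsilon I$ does not lower any cost and changes $J(K)$ by arbitrarily little. Set

$$
M=\lfloor\log_2N\rfloor+1,\qquad \eta=\frac1{8M},\qquad n=8M^2 .
$$

Since $N<2^M$, these choices give

$$
\eta2^n\ge N^{2M+2},\qquad n^2/\eta=512M^5 . \tag{6}
$$

*Step 1: retiring one channel.* We maintain weights $v=(v_1,\dots,v_N)$ and a set of active channels. Active channels have weight $1$, and initially all channels are active. Let $v^i$ denote $v$ with its $i$th entry replaced by $1$. For every $i$, active or not, let $y_i$ minimize $\|\cdot\|_{v^i}$ over $\mathcal C_i$. Write $\beta_i=\|y_i\|_{v^i}^2$, and let $u_{ki}$ be the $k$th input component of $y_i$.

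To retire an active channel $k$, apply Lemma 9 to $z_k=1+u_{kk}$. By Lemma 8 its hypotheses hold with $\beta=\beta_k$. Record the resulting $G_k,F_k,\Omega_k$, and replace $v_k$ by

$$
1+\eta2^n\mathbf 1_{\Omega_k^c}.
$$

No $\beta_i$ decreases, and $\beta_k$ is unchanged. We claim that

$$
\beta_i^{\rm new}\le\beta_i+\Bigl(1+\frac1M\Bigr)\|u_{ki}\|_2^2\qquad\text{for }i\ne k. \tag{7}
$$

By (3), the response $y_i-G_ku_{ki}\hat y_k$ lies in $\mathcal C_i$. By optimality, its two terms are orthogonal for the old weights $v^i$. Since $v^i\le v=v^k$, Lemma 8 gives $|\hat y_k|_{v^i}\le1$. So the old cost of this response is at most $\beta_i+\|G_ku_{ki}\|_2^2$. Its $k$th input component is $(1-z_kG_k)u_{ki}$, so its new cost is at most

$$
\beta_i+\int\Bigl(|G_k|^2+\eta2^n\mathbf 1_{\Omega_k^c}|1-z_kG_k|^2\Bigr)|u_{ki}|^2 .
$$

Now (4) gives (7).

*Step 2: choosing the order.* At each stage, retire an active channel chosen uniformly at random. Averaging over one-at-a-time removals is an idea from matrix subset selection [1, 2].

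Let $\beta_i(\nu)$ be the value of $\beta_i$ when $\nu$ channels remain active. Let $I_i(\nu)$ be the indicator that $i$ is one of them. We always have $\sum_{k\ne i}\|u_{ki}\|_2^2\le\beta_i$. So (7) gives, conditionally on the earlier choices,

$$
\mathbb E\,\beta_i(\nu-1)\le\Bigl(1+\frac{1+1/M}{\nu}\Bigr)\beta_i(\nu), \tag{8}
$$

$$
\mathbb E\bigl[\beta_i(\nu-1)I_i(\nu-1)\bigr]\le\Bigl(1+\frac1{M\nu}\Bigr)\beta_i(\nu)I_i(\nu). \tag{9}
$$

In (9), only the $\nu-1$ choices $k\neq i$ contribute. This cancels almost all of the growth in (8).

Let $N_m=\lfloor N/2^m\rfloor$, so that $N_M=0$. For $m=1,\dots,M$, *layer $m$* consists of the channels retired while $\nu$ falls from $N_{m-1}$ to $N_m$. Note that $\sum_{N_m<\nu\le N_{m-1}}1/\nu\le1$. Using (9) before layer $m$ and (8) during it,

$$
\mathbb E\bigl[\beta_i(N_m)I_i(N_{m-1})\bigr]\le e^{1+m/M}\beta_i(N)\le e^2\beta_i(N).
$$

Let $m(i)$ be the layer of $i$, and put $b_i=\beta_i(N_{m(i)})$. Summing over $m$ gives $\mathbb E\,b_i\le e^2M\beta_i(N)$. Also $\beta_i(N)\le\|\Phi Be_i\|^2$. We can therefore fix an order for which

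$$
\sum_i\sigma_i^2b_i\le e^2M\sum_i\sigma_i^2\|\Phi Be_i\|^2 . \tag{10}
$$

*Step 3: a hierarchy at each frequency.* From now on, $y_i$ and $v^i$ denote the minimizer and weights at the end of layer $m(i)$. Put $h_i=|y_i|_{v^i}$, so that $\|h_i\|_2^2=b_i$. Define

$$
\tilde y_i=F_iy_i+(F_i-1)(0,e_i),
$$

which lies in $\mathcal C_i$ by (3). When $i$ was retired, $\beta_i$ was at most $b_i$. So (5) and (6) give

$$
\|\tilde y_i\|\le\bigl(1+\sqrt{512M^5}\bigr)\sqrt{b_i}\le24\sqrt{M^5b_i}. \tag{11}
$$

Assign to each channel a rank and a scaling:

$$
\rho_i(\omega)=\begin{cases}m(i),&\omega\notin\Omega_i,\\ M+1,&\omega\in\Omega_i,\end{cases}
\qquad\qquad \pi_i(\omega)=N^{-\rho_i(\omega)} .
$$

For $k\ne i$, the $k$th input component of $\tilde y_i$ is $\tilde u_{ki}=F_iu_{ki}$, and $|u_{ki}|\le h_i$. We claim that

$$
\frac{\pi_k}{\pi_i}\,|\tilde u_{ki}|\le\frac{h_i}{N}. \tag{12}
$$

If $\rho_k>\rho_i$, this follows from $\pi_k/\pi_i\le1/N$. If $\rho_k\le\rho_i$, there are two cases.

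- If $\omega\in\Omega_i$, then $|F_i|^2\le2^{-n}$.
- If $\omega\notin\Omega_i$, then $\omega\notin\Omega_k$ and $m(k)\le m(i)$. Channel $k$ had thus been retired by the end of layer $m(i)$, so $\eta2^n|u_{ki}|^2\le h_i^2$.

In both cases (6) gives $|\tilde u_{ki}|\le N^{-M-1}h_i$. Since $\pi_k/\pi_i\le N^M$, this proves (12).

*Step 4: assembling the controller.* For $y=(x,u)\in\mathcal C_i$, define $\psi_i(y)=\sum_{k=1}^N(\pi_k/\pi_i)|u_k|$. By (11) and (12),

$$
\|\psi_i(\tilde y_i)\|_2\le\|\tilde u_{ii}\|_2+\|h_i\|_2\le25\sqrt{M^5b_i}.
$$

Both $\|y\|$ and $\|\psi_i(y)\|_2$ are continuous on $\mathcal H_2$. By Lemma 10(a), we may replace $\tilde y_i$ by a regular response while changing these quantities arbitrarily little. Apply Lemma 10(b) to that response, with $\psi$ equal to its function $\psi_i$. For any $\varepsilon>0$, we obtain $y_i'\in\mathcal C_i$ with

$$
\|y_i'\|\le60\sqrt{M^5b_i}+\varepsilon .
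$$

Let $K'$ be the controller that Proposition 5 builds from $y_1',\dots,y_N'$. Its sensitivity satisfies

$$
\sum_k\frac{\pi_k}{\pi_i}|S'_{ki}|\le|f_i|\,(1+\psi_i)\le1 ,
$$

so $K'$ has margin $1$ by Lemma 2(b). By (10), $J(K')\le3600e^2M^6J(K)+O(\varepsilon)$. Since $M\le\log_22N$, the theorem holds with $C=3\cdot10^4$. ∎

Specializing to constant perturbations gives the familiar margins.

**Corollary 11.** *The controller $K'$ of Theorem 6 remains stabilizing when the input of every node $a$ is independently multiplied by a gain $k_a\in(\frac12,\infty)$ or by a phase factor $e^{j\phi_a}$ with $|\phi_a|<60^\circ$.*

## 5 Discussion

We now show that the factor in Theorem 6 must grow with $N$, and that it cannot be reached through the certificate (1).

Both examples have $N$ single-input nodes and a hub, node $0$, with no input:

$$
\dot x_i=-x_i+u_i+w_i\quad(1\le i\le N),\qquad \dot x_0=A_0x_0+\sum_{i=1}^NA_{0i}x_i+w_0 .
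$$

Take $d_{0i}=0$, and let all other delays between distinct nodes equal $\tau>0$. Let $R=I$, $Q=\varepsilon I$, and $W=\operatorname{diag}\{\varepsilon I,I_N\}$. Then (A1) and (A2) hold. In both examples $(A,B)$ is stabilizable and $A_0$ has distinct eigenvalues with real part $1$.

Every admissible controller costs at least $\|S-I\|_2^2$, and the off-diagonal entries of $S$ are delayed by $\tau$. The hub's response to channel $i$ is $(sI-A_0)^{-1}\sum_kA_{0k}S_{ki}/(s+1)$. This is stable exactly when

$$
\sum_k\zeta^*A_{0k}\,S_{ki}(\lambda)=0\qquad\text{whenever }\zeta^*A_0=\lambda\zeta^*,\ \zeta\neq0. \tag{13}
$$

Conversely, suppose $S=I+U$ has these delays, satisfies (13) for all $i$, and $(s+1)U\in\mathcal H_\infty$. This defines the columns of $\Phi$ for $w_1,\dots,w_N$. For the columns belonging to $w_0$, apply no input until time $\tau$ and a stabilizing static gain afterward. Proposition 4 gives an admissible $K$, independent of $\varepsilon$, with $J(K)\to\|U\|_2^2$ as $\varepsilon\to0$.

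We also use the following consequence of the Cauchy–Schwarz inequality. If $f\in\mathcal H_2$ vanishes before time $T\ge0$ and $\operatorname{Re}\lambda=1$, then

$$
|f(\lambda)|^2\le\tfrac12e^{-2T}\|f\|_2^2 . \tag{14}
$$

**Theorem 12.** *For every $N\ge2$ and $r\in(0,1]$ there is a problem satisfying (A1) and (A2) with $N$ inputs, and an admissible $K$ with $J(K)>0$, such that every admissible $K'$ with margin $r$ satisfies*

$$
J(K')\ge\tfrac16\ln\bigl(Nr^2/16\bigr)\,J(K).
$$

Thus a factor of order $\log N$ can be necessary even for a margin as small as $N^{-1/4}$.

**Proof.** Take $A_0=A_{0i}=1$ and $e^\tau=4/r$. Condition (13) becomes $\mathbf 1^\top S(1)=0$. It holds when every entry of $U$ equals

$$
-\frac{2e^{\tau}e^{-s\tau}}{N(s+1)} .
$$

Then $\|U\|_2^2=2e^{2\tau}$. Fix $\varepsilon$ so that the resulting $K$ has $J(K)\le3e^{2\tau}$.

Let $K'$ have margin $r$ and sensitivity $S$. Fix $\omega\neq0$ at which $S$ has a boundary value. Every complex number is the value at $j\omega$ of a stable real-rational function of constant modulus. Lemma 2(a) therefore shows that $I-S(j\omega)\delta$ is invertible for all diagonal matrices $\delta$ with $|\delta_i|<r$. In particular, $|S_{ii}(j\omega)|\le1/r$.

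Split $S=S^{\rm d}+S^{\rm o}$ into its diagonal and off-diagonal parts. For complex $t$ with $|t|<r/2$, the entries of $\delta=t(I+tS^{\rm d}(j\omega))^{-1}$ have modulus less than $r$. At $j\omega$ we have

$$
(I-S\delta)(I+tS^{\rm d})=I-tS^{\rm o}.
$$

So $S^{\rm o}(j\omega)$ has spectral radius at most $2/r$. For every $m\ge1$, the function $\operatorname{tr}\,(e^{s\tau}S^{\rm o})^m\in\mathcal H_\infty$ is then bounded by $N(2/r)^m$. Evaluating at $s=1$ and letting $m\to\infty$, we find that $Z:=S^{\rm o}(1)$ has spectral radius at most $2e^{-\tau}/r=\frac12$.

Put $X=J(K')/(2e^{2\tau})$, and let $h$ be the vector with entries $S_{ii}(1)-1$. By (13) and (14),

$$
\mathbf 1^\top(I+Z)=-h^\top,\qquad |h|^2\le16X/r^2,\qquad |Z|^2\le X .
$$

We estimate $\det(I+Z)$ in two ways, as in Carleman's resolvent inequality [6]. The eigenvalues $\lambda_k$ of $Z$ sum to zero and satisfy $\sum|\lambda_k|^2\le|Z|^2$. Also $\ln|1+\lambda|\ge\operatorname{Re}\lambda-|\lambda|^2$ for $|\lambda|\le\frac12$. Hence

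$$
|\det(I+Z)|^2\ge e^{-2X}.
$$

The singular values $\mu_1\ge\dots\ge\mu_N$ of $I+Z$ satisfy $\sum\mu_k^2=N+|Z|^2$ and $\mu_N^2\le|h|^2/N$. Using $\mu_k^2\le e^{\mu_k^2-1}$ for $k<N$,

$$
|\det(I+Z)|^2\le\frac{16X}{Nr^2}\,e^{X+1}.
$$

Together these give $Nr^2\le16Xe^{3X+1}\le16e^{4X}$. The result follows from $J(K')\ge\frac23XJ(K)$. ∎

This example also shows where a logarithm comes from. Let only the nodes $k>i$ respond to channel $i$, sharing the effort equally, and let channel $N$ respond to itself with $S_{NN}=(s-1)/(s+1)$. Then $S$ is triangular with $|S_{ii}|=1$, so the margin is $1$. The cost is the harmonic sum

$$
\|U\|_2^2=2+2e^{2\tau}\sum_{i<N}\frac1{N-i}.
$$

The certificate (1) is far more expensive. For fixed $r<1$, its worst-case price is of order exactly $N$.

**Theorem 13.** *(a) Assume (A1) and (A2), and let $0<r<1$. For every admissible $K$ there is an admissible $K'$ that satisfies (1) with $D=R$ and has*

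$$
J(K')\le\Bigl(3+\frac{4Nr^2}{(1-r)^2}\Bigr)J(K).
$$

*(b) There is an absolute constant $c>0$ with the following property. For every $N\ge2$ and $r\in(0,1]$ there is a problem satisfying (A1) and (A2) with $N$ inputs, and an admissible $K$ with $J(K)>0$, such that $J(K')\ge cNr^2J(K)$ for every admissible $K'$ that satisfies (1) with some constant block-diagonal $D\succ0$.*

**Proof.** (a) As before, assume $J(K)>0$ and $R=I$. Approximate each $\Phi Be_i$ by a regular response with input part $u^i$. Apply Lemma 10(b) with $\psi=\kappa|u^i|$, where $\kappa=\sqrt N\,r/(1-r)$, and then apply Proposition 5. The new sensitivity is

$$
\operatorname{diag}\{f_i\}+[\,f_1u^1\ \cdots\ f_Nu^N\,].
$$

Since $|f_i|\le1$ and $|f_iu^i|\le1/\kappa$, its spectral norm is at most $1+\sqrt N/\kappa=1/r$. Up to an arbitrarily small error, the cost grows by a factor of at most $(1+\sqrt2\kappa)^2\le2+4\kappa^2$.

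(b) We make each actuator nearly indispensable at its own frequency. Let $e^\tau=4N^{3/2}$, and let $\alpha>0$ satisfy $\alpha^2=48e^{-2\tau}/(Nr^2)$. The hub state consists of the real and imaginary parts of $z_1,\dots,z_N$, whose noise-free dynamics are

$$
\dot z_k=\lambda_kz_k+x_k+\alpha\sum_{l\ne k}x_l,\qquad \lambda_k=1+2\pi jk .
$$

Condition (13) becomes

$$
S_{ki}(\lambda_k)+\alpha\sum_{l\ne k}S_{li}(\lambda_k)=0\qquad\text{for all }i,k. \tag{15}
$$

Let $\phi_{k,T}$ be the Laplace transform of $2e^t\cos(2\pi kt)\mathbf 1_{[T,T+1]}(t)$. It equals $1$ at $\lambda_k$ and vanishes at the other $\lambda_l$. Also $\|\phi_{k,T}\|_2^2\le2e^{2T+2}$. The choice $U_{ii}=-\phi_{i,0}$ and $U_{ki}=-\alpha\phi_{k,\tau}$ for $k\ne i$ satisfies (15), and $\|U\|_2^2\le2e^2N(1+48/r^2)$. For small $\varepsilon$ this gives $J(K)\le800N/r^2$.

It remains to show that $J(K')\ge N^2/48$. We may assume $J(K')\le N^2$. Here $D$ is diagonal. Let $\mathcal I$ index its $\lfloor N/2\rfloor$ smallest entries, so that $|\mathcal I|\ge N/3$, and fix $k\notin\mathcal I$.

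By (1), row $k$ of $D^{1/2}SD^{-1/2}$ has norm at most $1/r$. So $\sum_{i\in\mathcal I}|S_{ki}|^2\le r^{-2}$ on the axis. These entries are delayed by $\tau$, so the maximum principle gives

$$
\sum_{i\in\mathcal I}|S_{ki}(\lambda_k)|^2\le e^{-2\tau}r^{-2}\le\alpha^2|\mathcal I|/16 .
$$

For $i\in\mathcal I$, (14) gives $\sum_{l\ne i,k}|S_{li}(\lambda_k)|\le e^{-\tau}\sqrt{NJ(K')}\le\frac14$. Then (15) implies

$$
|1-S_{ii}(\lambda_k)|\ge\tfrac34-|S_{ki}(\lambda_k)|/\alpha .
$$

By the triangle inequality in $\ell^2(\mathcal I)$, we get $\sum_{i\in\mathcal I}|1-S_{ii}(\lambda_k)|^2\ge|\mathcal I|/4$. Summing over the at least $N/2$ values $k\notin\mathcal I$,

$$
\sum_{i,k}|1-S_{ii}(\lambda_k)|^2\ge N^2/24 .
$$

Finally, let $f\in\mathcal H_2$ have impulse response $\check f$. The numbers $f(\lambda_k)$ are Fourier coefficients of $\sum_{m\ge0}e^{-(t+m)}\check f(t+m)$ on $[0,1]$. The Bessel and Cauchy–Schwarz inequalities give $\sum_k|f(\lambda_k)|^2\le2\|f\|_2^2$. Applying this to each $f=1-S_{ii}$ yields $J(K')\ge N^2/48$. ∎

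## 6 Conclusion

We studied the cost of giving decentralized LTI state feedback the classical LQR margins at all nodes at once. Under (A1) and (A2), and for scalar LTI perturbations at each node, the worst-case factor lies between constant multiples of $\log N$ and $\log^6N$. Acyclic information, which makes the margins free in [9], can thus be imitated on every such network at a polylogarithmic price. A Kalman inequality with a constant block-diagonal weight cannot certify this, since imposing one can cost a factor of order $N$.

We have not determined the exact power of the logarithm. Theorem 6 is also an existence result with a large constant, and it does not bound the controller order. Closing the gap and finding a finite-dimensional design with a comparable guarantee remain open.

## References

[1] H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 34(4), 2013.

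[2] M. Dereziński and M. K. Warmuth. Reverse iterative volume sampling for linear regression. arXiv:1806.01969, 2018.

[3] J. C. Doyle. Guaranteed margins for LQG regulators. *IEEE Trans. Automat. Control*, 23(4), 1978.

[4] J. C. Doyle and G. Stein. Robustness with observers. *IEEE Trans. Automat. Control*, 24(4), 1979.

[5] J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

[6] I. C. Gohberg and M. G. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators*. American Mathematical Society, 1969.

[7] T. Ishizaki, T. Sadamoto, J. Imura, H. Sandberg, and K. H. Johansson. Retrofit control: Localization of controller design and implementation. arXiv:1611.04531, 2016.

[8] R. E. Kalman. When is a linear control system optimal? *J. Basic Engineering*, 86(1), 1964.

[9] M. Kashyap and L. Lessard. Guaranteed stability margins for decentralized linear quadratic regulators. arXiv:2304.07576, 2023.

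[10] S. V. Kislyakov. Interpolation of $H^p$-spaces: some recent developments. *Israel Math. Conf. Proc.*, 13, 1999.

[11] A. Lamperski and L. Lessard. Optimal decentralized state-feedback control with sparsity and delays. *Automatica*, 58, 2015.

[12] J. S. Li and J. C. Doyle. Distributed robust control for systems with structured uncertainties. arXiv:2204.02493, 2022.

[13] D. J. N. Limebeer. The application of generalized diagonal dominance to linear system stability theory. *Int. J. Control*, 36(2), 1982.

[14] N. Matni and A. A. Sarma. Robust performance guarantees for system level synthesis. arXiv:1909.10092, 2019.

[15] H. H. Rosenbrock. *Computer-Aided Control System Design*. Academic Press, 1974.

[16] M. Rotkowitz, R. Cogill, and S. Lall. Convexity of optimal control over networks with delays and arbitrary topology. *Int. J. Systems, Control and Communications*, 2, 2010.

[17] M. Rotkowitz and S. Lall. A characterization of convex problems in decentralized control. *IEEE Trans. Automat. Control*, 50(12), 2005.

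[18] M. Safonov and M. Athans. Gain and phase margin for multiloop LQG regulators. *IEEE Trans. Automat. Control*, 22(2), 1977.

[19] P. Shah and P. A. Parrilo. $\mathcal H_2$-optimal decentralized control over posets: A state-space solution for state-feedback. *IEEE Trans. Automat. Control*, 58(12), 2013.

[20] J. Swigart and S. Lall. Optimal controller synthesis for decentralized systems over graphs via spectral factorization. *IEEE Trans. Automat. Control*, 59(9), 2014.

[21] Y.-S. Wang, N. Matni, and J. C. Doyle. A system-level approach to controller synthesis. *IEEE Trans. Automat. Control*, 64(10), 2019.
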